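\documentclass{article}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\title{Counting events with one bounded function: a short proof of the $\Omega(\sqrt{d})$ complexity lower bound for PDMP samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\maketitle

\begin{abstract}
Chevallier recently proved that, on i.i.d.\ targets in dimension $d$, standard Piecewise Deterministic Markov Process (PDMP) samplers need $\Omega(\sqrt{d})$ events per unit of time and per effectively independent sample. We give a simpler proof. We exhibit a function of modulus at most $2$ whose mean derivative along the flow is exactly a constant times $\sqrt{d}$. Such a function changes by at most $4$ between two events, so events must be frequent. The argument needs no adjoint equation, central limit theorem, uniform integrability or martingale theory. It gives a bound in every dimension and removes the finite variance hypothesis on the divergence.
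\end{abstract}

\section{Introduction}

Piecewise Deterministic Markov Process (PDMP) samplers are Markov Chain Monte Carlo (MCMC) methods that follow a deterministic flow and correct it at random event times. The Bouncy Particle Sampler (BPS) \cite{bps} and the Zig-Zag process \cite{zigzag} are the main examples. Each event has a computational cost, so it is important to know how the number of events grows with the dimension $d$.

For specific samplers, this question has been studied through scaling limits, surveyed in \cite{survey}, and through upper bounds on query complexity \cite{luluo}. Chevallier \cite[Theorem 1]{chevallier} found an obstruction common to a whole class of samplers. When the flow and the invariant measure have product form, and the flow alone does not preserve the measure, no choice of rate or jump kernel brings the cost below order $\sqrt{d}$.

In this note, we derive that theorem from the fundamental theorem of calculus, applied between events to a single function,
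\[
    F(w)=\prod_{j=1}^d\Big(1+\frac{\mathrm{i}\,g(w_j)}{\sqrt{d}}\Big),\qquad \mathrm{i}=\sqrt{-1},
\]
where $g$ is a bounded, centered function of one coordinate. The imaginary unit keeps $F$ bounded uniformly in $d$. The centering gives every factor mean $1$, so the mean derivative of $F$ can be computed exactly.

Section~\ref{sec:previous} fixes notation, describes the original proof and credits the ideas we borrow. Section~\ref{sec:bound} states and proves the theorem. Section~\ref{sec:discussion} compares the two arguments.

\section{Previous work}
\label{sec:previous}

Only Section~\ref{sec:pdmp} is needed to read the proof.

\subsection{PDMP samplers}
\label{sec:pdmp}

To sample from a density $\pi$ on $\R^d$, one runs a process $W_t=(X_t,Z_t)$ on $E=\R^d\times\mathcal{Z}$ with an invariant probability density $\mu$ whose $x$-marginal is $\pi$. The auxiliary variable may have both continuous and discrete components. Derivatives act on the former, and integrals over the latter are sums.

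Between events, $W_t$ solves $\dot W_t=\phi(W_t)$ for a vector field $\phi=(\phi_x,\phi_z)$. Events occur at rate $\lambda(W_t)$, and at each of them the state is redrawn from a kernel $Q$. The process is defined for all times, so the number $N(T)$ of events in $(0,T]$ is almost surely finite. Since $\lambda$ is the event rate,
\begin{equation}
    \label{eq:rate}
    \E[N(T)]=T\,\E_\mu[\lambda]\qquad\text{when } W_0\sim\mu .
\end{equation}
This identity is standard \cite{davis}. For completeness, Appendix~\ref{app:proofs} checks it from the definition.

\subsection{The original proof}

The proof in \cite{chevallier}, which is the only one we know of, has four parts.
\begin{enumerate}
    \item The stationary adjoint equation shows that $S_d=\dv(\phi\mu)/\mu$ is centered and that $\lambda\geq\max(0,-S_d)$. Hence $\E_\mu[\lambda]\geq\frac12\E_\mu|S_d|$.
    \item The central limit theorem and uniform integrability show that $\E_\mu|S_d|$ is of order $\sqrt{d}$.
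    \item Ergodicity and the strong law for local martingales, applied to the compensated counting process, give $N(T)/T\to\E_\mu[\lambda]$.
    \item A comparison of distance with arc length bounds the time between samples from below.
\end{enumerate}
We keep the fourth part, which is elementary, and replace the first three.

\subsection{Rate conservation and Riesz products}

Both of our ingredients are classical. In queueing theory, the balance between the drift of a process and its jumps is known as the rate conservation law \cite{miyazawa,sigman}, and Lemma~\ref{lem:count} is a crude form of it. For PDMP samplers, Lu and Luo \cite{luluo} apply Dynkin's formula to well-chosen observables to bound the number of events from above.

The function $F$ is a complex Riesz product. Such products were used by Salem and Zygmund \cite{salem} for lacunary series, and by Hal\'asz \cite{halasz} as bounded test functions in his square-root lower bound for the $L^1$ discrepancy; see \cite[Section 3.4]{dick}. Our contribution is to evaluate such a product along the trajectory of a sampler. No result from these works is used below.

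\section{Complexity lower bound by counting events}
\label{sec:bound}

We work in the setting of \cite[Section 3]{chevallier}. The next three assumptions are needed only for the statement about complexity.

\begin{assumption}[Sampling times]
    \label{as:times}
    Samples are read at random times $0\leq t_1<t_2<\cdots$ such that, almost surely, $t_K\to\infty$ and
    \[
        \frac1K\sum_{k=1}^{K-1}\|X_{t_{k+1}}-X_{t_k}\|\longrightarrow\E\|X-X'\|,
    \]
    where $X$ and $X'$ are independent with law $\pi$.
\end{assumption}

\begin{assumption}[Local jumps]
    \label{as:local}
    Events leave the position $X_t$ unchanged.
\end{assumption}

\begin{assumption}[Ergodicity]
    \label{as:ergodic}
    For each $f\in L^1(\mu)$, almost surely $\frac1T\int_0^T f(W_t)\,dt\to\E_\mu[f]$ as $T\to\infty$.
\end{assumption}

The sampling complexity is the number of events per sample,
\[
    C_d=\liminf_{K\to\infty}\frac{N(t_K)}{K}.
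\]
This agrees with the definition in \cite{chevallier}, where the limit is taken to exist.

\subsection{Preliminary result}

\begin{lemma}[Counting events]
    \label{lem:count}
    Let $F:E\to\mathbb{C}$ be a $C^1$ function with $|F|\leq2$ and $\phi\cdot\nabla F\in L^1(\mu)$. Set $r=\frac14\big|\E_\mu[\phi\cdot\nabla F]\big|$. Then $\E_\mu[\lambda]\geq r$. Under Assumption~\ref{as:ergodic}, we also have $\liminf_{T\to\infty}N(T)/T\geq r$ almost surely.
\end{lemma}

\begin{proof}
    The events cut $[0,T]$ into at most $N(T)+1$ intervals. On each of them, $(\phi\cdot\nabla F)(W_t)$ is the derivative of $F(W_t)$, so its integral is a difference of two values of $F$. Therefore
    \begin{equation}
        \label{eq:count}
        \Big|\int_0^T(\phi\cdot\nabla F)(W_t)\,dt\Big|\leq4\big(N(T)+1\big).
    \end{equation}
    Dividing by $4T$ and letting $T\to\infty$ gives the second claim. For the first, start from $W_0\sim\mu$ and take expectations in \eqref{eq:count}. By \eqref{eq:rate}, we get $rT\leq T\,\E_\mu[\lambda]+1$ for every $T$, so $r\leq\E_\mu[\lambda]$.
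\end{proof}

\subsection{Main theorem}

\begin{assumption}[Independence structure]
    \label{as:product}
    The target is $\pi=\pi_1^{\otimes d}$ and the state space is $E=(\R\times\mathcal{Z}_1)^d$. Writing $w_j=(x_j,z_j)$, we have
    \[
        \mu(w)=\prod_{j=1}^d\mu_1(w_j),\qquad \phi(w)=\big(\phi_1(w_1),\dots,\phi_1(w_d)\big),
    \]
    where $\mu_1$ and $\phi_1=(\phi_{x,1},\phi_{z,1})$ do not depend on $d$.
\end{assumption}

No product structure is imposed on $\lambda$ or $Q$. The \emph{divergence of the 1D process} is $Y=\dv(\phi_1\mu_1)/\mu_1$. The derivative may be classical, or taken in the weak sense with $\phi_1\mu_1$ and its divergence locally integrable. Finally, let $m=\E|X_1-X_1'|$ for independent $X_1,X_1'\sim\pi_1$. Since $\pi_1$ is not a point mass, $m>0$.

\begin{theorem}[Complexity for i.i.d.\ targets]
    \label{th:main}
    Let Assumption~\ref{as:product} hold, and suppose that $Y$ is not $\mu_1$-almost surely zero, as is the case when it has non-zero finite variance. There is a constant $a>0$, depending only on $\phi_1$ and $\mu_1$, such that for every $d\geq1$:
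    \begin{enumerate}
        \item[i)] the expected jump rate satisfies $\E_\mu[\lambda]\geq\frac{a}{4}\sqrt{d}$;
        \item[ii)] if Assumptions~\ref{as:times}--\ref{as:ergodic} hold and $\E_{\mu_1}[\phi_{x,1}^2]\leq b^2$ for some $b\in(0,\infty)$, then $C_d\geq\frac{am}{4b}\sqrt{d}$ almost surely.
    \end{enumerate}
\end{theorem}

\begin{proof}
    Since $\dv(\phi_1\mu_1)$ does not vanish almost everywhere, some smooth, compactly supported real function $g_0$ satisfies $\int g_0\dv(\phi_1\mu_1)<0$. Rescale it so that $|g_0|\leq\frac12$, and put $g=g_0-\E_{\mu_1}[g_0]$. Then $\phi_1\cdot\nabla g=\phi_1\cdot\nabla g_0$ is $\mu_1$-integrable and, integrating by parts,
    \begin{equation}
        \label{eq:g}
        |g|\leq1,\qquad\E_{\mu_1}[g]=0,\qquad a:=\E_{\mu_1}[\phi_1\cdot\nabla g]>0.
    \end{equation}
    Define
    \[
        F(w)=\prod_{j=1}^d\Big(1+\frac{\mathrm{i}\,g(w_j)}{\sqrt{d}}\Big).
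    \]
    We have $|F|^2\leq(1+1/d)^d\leq e<4$. By the product rule,
    \[
        (\phi\cdot\nabla F)(w)=\frac{\mathrm{i}}{\sqrt{d}}\sum_{j=1}^d(\phi_1\cdot\nabla g)(w_j)\prod_{k\neq j}\Big(1+\frac{\mathrm{i}\,g(w_k)}{\sqrt{d}}\Big).
    \]
    Under $\mu$, each term of the sum is a product of independent integrable factors, one with mean $a$ and the others with mean $1$. Hence
    \[
        \E_\mu[\phi\cdot\nabla F]=\mathrm{i}\,a\sqrt{d},
    \]
    and Lemma~\ref{lem:count} applies with $r=a\sqrt{d}/4$. This proves i).

    For ii), we use the arc length comparison of \cite{chevallier}. By Assumption~\ref{as:local}, the position moves continuously at speed $\|\phi_x\|$, so
    \[
        \frac1K\sum_{k=1}^{K-1}\|X_{t_{k+1}}-X_{t_k}\|\leq\frac{t_K}{K}\cdot\frac{1}{t_K}\int_0^{t_K}\|\phi_x(W_t)\|\,dt .
    \]
    By Assumptions~\ref{as:times} and~\ref{as:ergodic}, the averages on the left and on the right converge almost surely. By the Cauchy--Schwarz inequality, their limits satisfy
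    \[
        \E\|X-X'\|\geq\frac{1}{\sqrt{d}}\sum_{j=1}^d\E|X_j-X_j'|=m\sqrt{d},
        \qquad
        \E_\mu\|\phi_x\|\leq b\sqrt{d}.
    \]
    Thus $\liminf_K t_K/K\geq m/b$. Together with the second claim of Lemma~\ref{lem:count}, this gives
    \[
        C_d=\liminf_{K\to\infty}\frac{N(t_K)}{t_K}\cdot\frac{t_K}{K}\geq\frac{a\sqrt{d}}{4}\cdot\frac{m}{b}.\qedhere
    \]
\end{proof}

\begin{remark}[Hypotheses]
    Theorem~\ref{th:main} contains both conclusions of \cite[Theorem 1]{chevallier} and adds no hypothesis. Assumptions~\ref{as:times}--\ref{as:ergodic} are standing assumptions there, and the finite second moment of $\phi_{x,1}$ is assumed in the last step of that proof. We do not need $Y$ or $\pi_1$ to have finite variance.
\end{remark}

\begin{remark}[BPS]
    Take a standard Gaussian target, independent standard Gaussian velocities, and $\phi_1(x,v)=(v,0)$. Then $g(x,v)=\sin x\sin v$ satisfies \eqref{eq:g} with $a=\E[\cos x]\,\E[v\sin v]=1/e$. Every rate and kernel that preserve $\mu$ therefore have $\E_\mu[\lambda]\geq\sqrt{d}/(4e)$. The mean bounce rate of BPS is $\frac12\E_\mu|v\cdot x|\leq\frac12\sqrt{d}$, so the order in i) cannot be improved.
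\end{remark}

\section{Discussion}
\label{sec:discussion}

The simplification has two sources. First, inequality \eqref{eq:count} counts events directly on each trajectory. There is then no need to extract a bound on $\lambda$ from the adjoint equation, or to convert it into an event count with a martingale law of large numbers. Second, the factor $\sqrt{d}$ comes from an exact identity, namely a sum of $d$ terms of mean $\mathrm{i}a/\sqrt{d}$. This replaces the central limit theorem and the passage from convergence in law to convergence of moments.

The proof of ii) never refers to $\lambda$ or to the Markov property. It therefore applies to any rule for triggering events under which Assumptions~\ref{as:times}--\ref{as:product} hold, including events forced at a boundary, provided that $N$ counts them all.

The original proof does yield two by-products, outside the statement of the theorem, that ours does not: the pointwise inequality $\lambda\geq\max(0,-S_d)$, and an asymptotic constant expressed through the variance of $Y$. We have not tried to optimize our constant. The conjecture of \cite{chevallier} on samplers without product structure is not addressed here.

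\appendix
\section{Deferred Proof}
\label{app:proofs}

\begin{proof}[Proof of \eqref{eq:rate}]
    Let $\tau_0=0$ and let $\tau_n$ be the $n$-th event time, infinite if there is none. By definition of a PDMP, $\tau_n$ is the time at which the rate, integrated along the flow from $W_{\tau_{n-1}}$, reaches an independent standard exponential variable $\xi_n$. Let $A_n$ be this integral continued up to time $T$, with $A_n=0$ if $\tau_{n-1}\geq T$. Almost surely,
    \[
        \mathbf{1}\{\tau_n\leq T\}=\mathbf{1}\{\xi_n\leq A_n\},
        \qquad
        \int_{\tau_{n-1}\wedge T}^{\tau_n\wedge T}\lambda(W_t)\,dt=\xi_n\wedge A_n .
    \]
    Given $A_n$, both quantities have mean $1-e^{-A_n}$. Taking expectations and summing over $n$ gives $\E[N(T)]=\int_0^T\E[\lambda(W_t)]\,dt$, which equals $T\,\E_\mu[\lambda]$ by invariance.
\end{proof}

\end{document}
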